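\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calE}{\mathcal E}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Directed Cluster Deletion below Factor Two\\ via Repulsion and Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Unique Games Conjecture, the approximation threshold of cluster deletion, and of constrained correlation clustering, is two. Both problems ask for a relation that is transitive and symmetric. We ask whether the threshold survives without symmetry, and show that for deletion it does not. We give a deterministic $7/4$-approximation for making a digraph transitive by deleting arcs, even when some arcs must be kept.

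The algorithm combines a directed form of the Repulsion of Cao and Xu with a new operation, \emph{Trimming}. Trimming proves that every digraph has a transitive subgraph containing all arcs that take part in no violation of transitivity, and a quarter of the other arcs. When insertions are also allowed, we obtain an $11/5$-approximation under arbitrary hard constraints.

We also show that the deletion problem cannot be approximated within $3/2-\varepsilon$, assuming the Small Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. Our rounding attains the factor $3/2$ on half-integral LP solutions.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A clustering of a set $V$ is an equivalence relation on $V$. If we drop symmetry, we obtain a \emph{preorder}: a reflexive and transitive relation, or equivalently a clustering together with a partial order on its clusters. Throughout, $uv$ denotes an \emph{ordered} pair, and $n=|V|$.

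An instance $I=(V,E^+,E^-,M,H)$ of \emph{constrained transitivity editing} divides the pairs of distinct vertices into positive pairs $E^+$ and negative pairs $E^-$. It also declares some of them must-links ($M$) and some cannot-links ($H$). A preorder $R$ is feasible if $M\subseteq R$ and $R\cap H=\varnothing$, and the goal is to minimize
\[
 \cost(R)=|E^+\setminus R|+|E^-\cap R|.
\]
\emph{Constrained transitivity deletion} is the case $E^-\subseteq H$. With $M=\varnothing$ and $H=E^-$, it is \emph{transitivity deletion}: remove the fewest arcs from the digraph $(V,E^+)$ to make it transitive.

If the input and the output are required to be symmetric, these problems become constrained correlation clustering and cluster deletion. Cao and Xu~\cite{cao-xu-repulsion} gave a $(2+\varepsilon)$-approximation for the former, and Veldt et al.~\cite{veldt-18} gave a $2$-approximation for the latter. Under the Unique Games Conjecture, no smaller constant is possible even for cluster deletion~\cite{adriaens-26,azizeddin-26,cao-xu-repulsion}.\footnote{The reductions start from vertex cover. A recent preprint~\cite{openai-vc} claims unconditional factor-two NP-hardness for vertex cover.} Is this barrier a price of transitivity, or does it need symmetry? For the deletion problem, which carries the hardness, it needs symmetry.

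\begin{restatable}{theorem}{mainresult}\label{thm:main}
Constrained transitivity deletion has a deterministic polynomial-time $7/4$-approximation. The guarantee holds against the directed metric LP.
\end{restatable}

The ratio cannot be lowered by more than another $1/4$, assuming the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer~\cite{raghavendra-10}.

\begin{restatable}{theorem}{hardnessresult}\label{thm:hard}
Assuming the SSEH, for every fixed $\varepsilon\in(0,1/2)$ it is NP-hard to approximate transitivity deletion within $3/2-\varepsilon$, even on symmetric digraphs.
\end{restatable}

Our tools also apply to the general problem, although there we do not get below two.

\begin{restatable}{theorem}{editingresult}\label{thm:editing}
Constrained transitivity editing has a deterministic polynomial-time $11/5$-approximation. The guarantee holds against the directed metric LP.
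\end{restatable}

\paragraph{Our techniques.}
The Repulsion of Cao and Xu~\cite{cao-xu-repulsion} cuts a metric ball away from the other vertices without declaring it a cluster. This suits preorders, which need not fall apart into clusters. Removing all pairs that leave a set preserves transitivity, so we may repel out-balls and in-balls separately. Their potential argument then gives factor two for deletion.

That argument has no slack on arcs of LP length $1/2$, because it is prepared to delete all of them. We must save a constant fraction of these arcs while keeping every arc of length zero. A \emph{conflict} in a digraph is a path $u\to v\to w$ such that $u\ne w$ and $uw$ is not an arc. An arc is \emph{safe} if it belongs to no conflict.

\begin{restatable}{theorem}{quarterresult}\label{thm:quarter}
Every digraph has a transitive subgraph that contains all its safe arcs and at least a quarter of its other arcs. Such a subgraph can be found in polynomial time.
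\end{restatable}

The undirected analogue fails for every positive fraction: only one edge of a star can be kept. For digraphs, it is folklore that a random directed cut is transitive and contains a quarter of the arcs in expectation. However, it also discards three quarters of the safe arcs, which may far outnumber the optimum. We prove Theorem~\ref{thm:quarter} by \emph{Trimming}, which removes only part of a cut and pays for each lost arc by making another arc safe at one end.

\paragraph{Related work.}
Transitivity deletion is NP-hard~\cite{yannakakis-78}, and so is transitivity editing~\cite{weller-12}. They have been studied mainly through exact and parameterized algorithms~\cite{bocker-09,weller-12}. We know of no published constant-factor guarantee for either minimization problem. Chakraborty et al.~\cite{chakraborty-18} and Irmai et al.~\cite{irmai-25} used directed cuts to approximate the maximization versions within a factor of four; this gives no bound on the ratio for minimization. Irmai et al.\ also noted that preorders are the complements of unions of directed cuts.

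Hard constraints in correlation clustering were introduced by van Zuylen and Williamson~\cite{zuylen-09}. Our accounting by triples follows Ailon et al.~\cite{ailon-08}, with a deterministic choice of centers as in~\cite{zuylen-09,cao-xu-repulsion}. Our Pivot operation adapts the metric repair step of Cohen-Addad et al.~\cite{cohen-addad-22}. They keep the distances at the pivot and repair the triangles containing it. We first round those distances, and we use the step to make a directed metric integral.

\section{Overview of techniques and main ideas}\label{sec:outline}

We assume that the instance is feasible, i.e., the transitive closure of $M$ avoids $H$.

\subsection{The directed metric LP and Repulsion}

A \emph{directed metric} is a function $x\colon V\times V\to\mathbb R_{\ge0}$ with $x_{vv}=0$ and $x_{uw}\le x_{uv}+x_{vw}$ for all $u,v,w$. The \emph{directed metric LP} minimizes
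\[
 L(x)=\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv})
\]
over directed metrics with values in $[0,1]$ that are zero on $M$ and one on $H$. Its integral solutions are the feasible preorders, via $R=\{uv:x_{uv}=0\}$.

\paragraph{Why Repulsion gives factor two.}
Consider a deletion instance, and call a pair short if its length is less than one. Give each short arc the potential $2x_{uv}$. Suppose that $uv$ and $vw$ are short and $uw$ is not. Repelling the out-ball of $u$ deletes $vw$, and repelling the in-ball of $w$ deletes $uv$. These two deletions release potential $2(x_{uv}+x_{vw})\ge2$. Summing over such triples shows that some ball can be repelled at no net cost.

\subsection{What asymmetry saves}

The reduction from vertex cover~\cite{cao-xu-repulsion} adds a large set $U$ of universal vertices. A clustering makes one decision for each other vertex, namely whether it joins $U$, and the incompatible decisions form an arbitrary graph. A preorder makes two decisions, one for each direction. A conflict through a vertex always pairs an incoming arc with an outgoing arc, so the conflicts through that vertex form a bipartite graph.

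If each vertex could settle its conflicts by tossing a coin between the two sides, an arc would survive with probability $1/4$, or $1/2$ if it has conflicts at only one end. Independent coins do not work, because a deletion can create new conflicts. Trimming uses these probabilities as a potential, and its deletions never destroy the safety of a surviving arc.

\subsection{Combining the roundings}

To apply Theorem~\ref{thm:quarter}, we round $2x$ to a directed metric with values in $\{0,1,2\}$. We do this by Pivot, which repels an in-ball and an out-ball and then joins the first to the second. The resulting algorithm charges only $3/4$ to an arc of length $1/2$, but it charges the same to an arc of length $1/4$. Rounding $x$ directly to $\{0,1\}$ is cheaper at $1/4$ and more expensive at $1/2$. Figure~\ref{fig:outline} lists four candidates. A weighted average of their charges is at most $7/4$ times the length, for every length.

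\begin{figure}[ht]
\centering
\begin{minipage}{.85\linewidth}
\hrule\medskip\small
\begin{enumerate}[1.,nosep]
\item solve the directed metric LP, obtaining $x$;
\item $R_1\leftarrow$ round $x$ by Pivot, with a radius $\theta\in[1/3,1/2)$;
\item $R_2\leftarrow$ round $x$ by Pivot, with a radius $\theta\in[1/3,3/8]$;
\item $R_3\leftarrow$ round $x$ by Repulsion;
\item $R_4\leftarrow$ round $2x$ by Pivot, with a radius $\theta\in[1/3,1/2)$, and apply Trimming to the pairs of rounded length at most one;
\item \textbf{return} the cheapest of $R_1,\dots,R_4$.
\end{enumerate}
\medskip\hrule
\end{minipage}
\caption{Outline of the deletion algorithm. Each radius is chosen to minimize the initial potential of Lemma~\ref{lem:pivot}.}
\label{fig:outline}
\end{figure}

\paragraph{Organization.}
Section~\ref{sec:trimming} proves Theorem~\ref{thm:quarter}. Section~\ref{sec:moves} analyzes Repulsion and Pivot, and Section~\ref{sec:combine} derives Theorems~\ref{thm:main} and~\ref{thm:editing}. Section~\ref{sec:hardness} proves Theorem~\ref{thm:hard}. Section~\ref{sec:dis} gives two consequences and the remaining gaps.

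\section{Trimming and half-integral solutions}\label{sec:trimming}

View a digraph as a relation $D$, with a loop added at every vertex. Write $N^+[v]=\{w:vw\in D\}$ and $N^-[v]=\{u:uv\in D\}$, and define
\[
 P=\{uv:N^+[v]\subseteq N^+[u]\},\qquad
 Q=\{uv:N^-[u]\subseteq N^-[v]\},\qquad Z=P\cap Q.
\]
These are preorders, and they are contained in $D$ because $D$ is reflexive. An arc is in $P$ exactly when it is not the first arc of a conflict; we call it \emph{right-safe}. It is in $Q$ exactly when it is not the second arc of a conflict; we call it \emph{left-safe}. Thus $Z$ consists of the safe arcs and the loops.

There are two Trimming operations at a center $h$.
\begin{itemize}
\item \emph{Forward Trimming} deletes every arc $vw$ with $hv\in Z$ and $hw\notin Q$.
\item \emph{Backward Trimming} deletes every arc $uv$ with $vh\in Z$ and $uh\notin P$.
\end{itemize}
The sets $P,Q,Z$ are recomputed after each operation. In the next lemma, $D,P,Q,Z$ denote the sets before the operation.

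\begin{lemma}[Safety is preserved]\label{lem:trim}
Forward Trimming at $h$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It deletes no arc of $Q$.
\item A surviving arc of $Q$ remains left-safe, and a surviving arc of $P$ remains right-safe.
\item If $uh\in D$ and $hv\in Z$, then $uv$ is an arc, it survives, and it is right-safe afterward.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $hv\in Z$ and $vw\in Q$, then $hw\in Q$.

(ii) Suppose that $uv$ and $vw$ survive, and that $vw\in Q$ or $uv\in P$. In both cases $uw\in D$, and we must show that $uw$ survives. Otherwise $hu\in Z$ and $hw\notin Q$. Since $uv$ survives, $hv\in Q$. If $vw\in Q$, then $hw\in Q$, a contradiction. If $uv\in P$, then $hv\in P$, and hence $hv\in Z$. But then $vw$ is deleted, again a contradiction.

(iii) For every $w$ with $hw\in Q$, we have $uw\in D$, and this arc survives. This applies to $w=v$. It also applies to every $w$ such that $vw$ survives, because $hv\in Z$.
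\end{proof}

Reversing all arcs gives the corresponding statements for backward Trimming. In particular, if $uh\in Z$ and $hw\in D$, then the arc $uw$ survives backward Trimming at $h$ and is left-safe afterward.

\quarterresult*
\begin{proof}
Give an arc value $1$ if it is in both $P$ and $Q$, value $1/2$ if it is in exactly one, and value $1/4$ if it is in neither. The total value is at least $|Z|+|D\setminus Z|/4$. By Lemma~\ref{lem:trim}(ii), an operation never decreases the value of a surviving arc.

Apply each of the $2n$ operations separately to the current $D$. We claim that the changes in total value have a nonnegative sum. Suppose that forward Trimming at $u$ deletes $vw$. Then
\[
 uv\in Z,\qquad vw\in D\setminus Q,\qquad uw\in D\setminus Q.
\]
If $vw\in P$, then $uw\in P$. Hence $uw$ has at least the value of $vw$. Backward Trimming at $v$ makes $uw$ left-safe, and so at least doubles its value. We charge the loss of $vw$ to this gain. The operation and the arc that are charged determine $(u,v,w)$, so no gain is charged twice. Symmetrically, the losses of backward operations are charged to gains of forward operations. This proves the claim.

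An operation that deletes nothing changes no value. Therefore, as long as some operation deletes an arc, one of those that do so does not decrease the total value. Perform it and repeat. There are at most $n^2$ rounds, and by Lemma~\ref{lem:trim} every safe arc survives and stays safe.

At the end, forward Trimming at $h$ deletes nothing, for every $h$. Since $hh\in Z$, every arc $hw$ belongs to $Q$. Thus the final relation equals $Q$ and is transitive. Its size is at least its total value, which is at least the initial value. Discarding the loops proves the theorem.
\end{proof}

\begin{corollary}\label{cor:half}
Consider a constrained deletion instance. Let $d$ be a directed metric with values in $\{0,1,2\}$ that is zero on $M$ and two on $H$. One can find in polynomial time a feasible preorder of cost at most
\[
 \tfrac34\,|\{e\in E^+:d_e=1\}|+|\{e\in E^+:d_e=2\}|.
\]
In particular, every half-integral LP solution $x$ can be rounded at cost at most $\frac32L(x)$.
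\end{corollary}
\begin{proof}
The relation $D=\{uv:d_{uv}\le1\}$ avoids $H\supseteq E^-$. By the triangle inequality, every pair of length zero is safe in $D$. Apply Theorem~\ref{thm:quarter}. For the last statement, take $d=2x$.
\end{proof}

The constants $1/4$ and $3/2$ are best possible. Chakraborty et al.~\cite[Section~4]{chakraborty-18} constructed digraphs with $m$ arcs whose transitive subgraphs have at most $m/4+O(m^{4/5})$ arcs. On any digraph, giving length $1/2$ to the arcs and length one to the other pairs is LP-feasible.

\section{Repulsion and Pivot on directed metrics}\label{sec:moves}

For $0<\sigma\le1$, let $[t]_\sigma=\fl{t+1-\sigma}$. This rounds $t$ down if its fractional part is less than $\sigma$, and up otherwise. The rounding is monotone, commutes with integer shifts, and satisfies $[t]_\sigma>t-\sigma$.

Let $y$ be a directed metric and $h$ a center. We use three moves, each replacing $y$ by $y'$. \emph{Out-Repulsion} and \emph{in-Repulsion} are, respectively,
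\[
 y'_{uv}=\max\{y_{uv},\,\fl{y_{hv}}-\fl{y_{hu}}\}
 \qquad\text{and}\qquad
 y'_{uv}=\max\{y_{uv},\,\fl{y_{uh}}-\fl{y_{vh}}\}.
\]
For $0<\sigma<1$, \emph{Pivot with radius $\sigma$} puts $p_u=[y_{uh}]_\sigma$ and $q_v=[y_{hv}]_{1-\sigma}$, and sets
\begin{equation}\label{eq:pivot}
 y'_{uv}=\min\bigl\{\max\{y_{uv},\,q_v-q_u,\,p_u-p_v\},\ p_u+q_v\bigr\}.
\end{equation}
Both differences in~\eqref{eq:pivot} are at most $p_u+q_v$. Hence $uv$ is \emph{raised} exactly when one of them exceeds $y_{uv}$, and is \emph{lowered} exactly when $p_u+q_v<y_{uv}$.

\begin{lemma}\label{lem:moves}
Each move produces a directed metric $y'$ with $y'_{uv}\in\{\fl{y_{uv}},\,y_{uv},\,\ce{y_{uv}}\}$ for all $u,v$. After a Pivot at $h$, all lengths to and from $h$ are integers.
\end{lemma}
\begin{proof}
For any function $g$ on $V$, the differences $g_v-g_u$ vanish on the diagonal and satisfy the triangle inequality. Pointwise maxima inherit these properties. Thus both Repulsions produce directed metrics, and the inner maximum $z_{uv}$ in~\eqref{eq:pivot} is a directed metric.

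For a Pivot, $y'_{uv}+y'_{vw}$ is one of
\[
 z_{uv}+z_{vw},\quad z_{uv}+p_v+q_w,\quad p_u+q_v+z_{vw},\quad p_u+q_v+p_v+q_w.
\]
The first is at least $z_{uw}$, and the others are at least $p_u+q_w$. So $y'$ is a directed metric.

From $y_{hv}\le y_{hu}+\ce{y_{uv}}$ we get $q_v-q_u\le\ce{y_{uv}}$. The other differences in the three moves are bounded in the same way. The integer $p_u+q_v$ exceeds $y_{uh}+y_{hv}-1\ge y_{uv}-1$, so it is at least $\fl{y_{uv}}$. A changed length therefore becomes an adjacent integer. Finally, $p_h=q_h=0$ gives $y'_{uh}=p_u$ and $y'_{hv}=q_v$.
\end{proof}

In particular, integer lengths never change. This is why all our roundings respect the hard constraints.

\subsection{The cost of Repulsion}

The following lemma is the directed form of the potential argument in~\cite{cao-xu-repulsion}.

\begin{lemma}[Repulsion bound]\label{lem:repulsion}
Let $y$ be a feasible LP solution. Let $f\colon[0,1]\to[0,2]$ be efficiently computable, with $f(a)+f(b)\ge2$ whenever $a+b\ge1$. One can find in polynomial time a feasible preorder $R\subseteq\{uv:y_{uv}<1\}$ with
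\[
 \cost(R)\le\sum_{e\in E^+}f(y_e)+\sum_{e\in E^-}\ind[y_e<1].
\]
\end{lemma}
\begin{proof}
Call $e$ short if $y_e<1$. A short positive pair has potential $f(y_e)$, and a short negative pair has potential one. A pair of length one has potential one if it is positive, and zero otherwise. Since $f(1)\ge1$, the initial total is at most the stated bound. Raising a short pair $e$ of either sign changes the total by at most $1-f(y_e)$.

Call $(u,v,w)$ bad if $uv$ and $vw$ are short and $uw$ is not. Out-Repulsion at $u$ raises $vw$ exactly when $(u,v,w)$ is bad, and in-Repulsion at $w$ raises $uv$ under the same condition. Summed over all $2n$ Repulsions, the change in potential is therefore at most
\[
 \sum_{(u,v,w)\text{ bad}}\bigl(2-f(y_{uv})-f(y_{vw})\bigr)\le0,
\]
because $y_{uv}+y_{vw}\ge y_{uw}=1$. While a bad triple exists, some Repulsion thus raises a pair without increasing the potential. After at most $n^2$ such moves, the short pairs form a preorder. It is feasible by Lemma~\ref{lem:moves}, and its cost is at most the final potential.
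\end{proof}

\subsection{The cost of Pivot}

Fix $\theta\in[1/3,1/2)$, and divide $[0,1)$ into
\[
 I_1=[0,1-2\theta),\quad I_2=[1-2\theta,\theta),\quad
 I_3=[\theta,1-\theta),\quad I_4=[1-\theta,1).
\]
Table~\ref{tab:potentials} defines potentials $\phi^+_\theta,\phi^-_\theta$ on $[0,1]$ and $\psi_\theta$ on $[0,2]$. At integer lengths, $\phi^+_\theta$ and $\phi^-_\theta$ are the costs of a positive and a negative pair, and $\psi_\theta$ is the charge in Corollary~\ref{cor:half}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{The potentials, according to the interval containing the fractional part of $t$.}
\label{tab:potentials}
\begin{tabular}{lccccl}
\toprule
 & $I_1$ & $I_2$ & $I_3$ & $I_4$ & largest length\\
\midrule
$\phi^+_\theta(t)$, $0\le t<1$ & $0$ & $1/2$ & $1$ & $1$ & $\phi^+_\theta(1)=1$\\
$\phi^-_\theta(t)$, $0\le t<1$ & $1$ & $1$ & $2$ & $2$ & $\phi^-_\theta(1)=0$\\
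\midrule
$\psi_\theta(t)$, $0\le t<1$ & $0$ & $3/8$ & $3/4$ & $3/4$ & \\
$\psi_\theta(t)$, $1\le t<2$ & $3/4$ & $7/8$ & $5/4$ & $3/2$ & $\psi_\theta(2)=1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Pivot bound]\label{lem:pivot}
Let $y$ be a directed metric, and consider either of the following settings:
\begin{enumerate}[label=(\roman*)]
\item $y\le1$ and $\Phi(y)=\sum_{e\in E^+}\phi^+_\theta(y_e)+\sum_{e\in E^-}\phi^-_\theta(y_e)$;
\item $y\le2$ and $\Phi(y)=\sum_{e\in E^+\cup E^-}\psi_\theta(y_e)$.
\end{enumerate}
One can find in polynomial time an integral directed metric $d$ with $\fl y\le d\le\ce y$ and $\Phi(d)\le\Phi(y)$.
\end{lemma}
\begin{proof}
Consider the $2n$ Pivots with radius $\theta$ or $1-\theta$. We show that their changes in $\Phi$ have a nonpositive sum. This suffices. If $y$ is not integral, some Pivot changes $y$ by Lemma~\ref{lem:moves}, and so some Pivot changes $y$ without increasing $\Phi$. Each such move makes another length integral, and we repeat.

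\emph{Charges and savings.}
In setting (i), put $\mu(t)=1$. In setting (ii), put $\mu(t)=3/4$ for $t<1$ and $\mu(t)=1/4$ for $t\ge1$. For raising a pair of length $t$, we charge $\mu(t)$, $\mu(t)/2$, or zero, according as the fractional part of $t$ is in $I_1$, $I_2$, or $I_3\cup I_4$. By Table~\ref{tab:potentials}, this charge is at least the change in potential. Lowering a pair never increases its potential, and we call the decrease its saving.

Suppose that lengths $A,B,C$ satisfy $\fl C=\fl A+\fl B$, and let $c$ be the fractional part of $C$. Then lowering a pair of length $C$ saves at least
\begin{equation}\label{eq:saving}
 \frac{\mu(A)+\mu(B)}2\quad\text{if }c\ge\theta,
 \qquad\text{and at least}\quad
 \max\{\mu(A),\mu(B)\}\quad\text{if }c\ge1-\theta.
\end{equation}
In setting (i), the saving and both values of $\mu$ are one. In setting (ii) with $C<1$, they are all $3/4$. If $1<C<2$, the two values of $\mu$ are $3/4$ and $1/4$, and the saving is $1/2$ on $I_3$ and $3/4$ on $I_4$.

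\emph{Grouping by triples.}
Fix $(u,v,w)\in V^3$, with repetitions allowed. Put $A=y_{uv}$, $B=y_{vw}$, and $C=y_{uw}\le A+B$, and let $a,b,c$ be their fractional parts. For each $\sigma\in\{\theta,1-\theta\}$ there are three possible events:
\begin{enumerate}[label=(E\arabic*)]
\item $[C]_\sigma-[A]_\sigma>B$, so the Pivot at $u$ with radius $1-\sigma$ raises $vw$;
\item $[C]_\sigma-[B]_\sigma>A$, so the Pivot at $w$ with radius $\sigma$ raises $uv$;
\item $[A]_\sigma+[B]_{1-\sigma}<C$, so the Pivot at $v$ with radius $\sigma$ lowers $uw$.
\end{enumerate}
Over all triples, each raising by a Pivot is counted at least once, and each lowering exactly once. Charges are nonnegative, so it is enough to show that the savings of each triple cover its charges. There are three cases.

\emph{Case 1: $\fl C<\fl A+\fl B$.}
Then $[C]_\sigma-[A]_\sigma\le\fl C+1-\fl A\le\fl B$. Thus (E1) does not occur, and by symmetry neither does (E2).

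\emph{Case 2: $\fl C=\fl A+\fl B+1$.}
Then $a+b\ge1+c$. Event (E1) has a positive charge only if $b<\theta$. In that case $a>1-\theta\ge\sigma$ and $c<b<\sigma$, so $[C]_\sigma-[A]_\sigma=\fl B$, and (E1) does not occur. The same argument applies to (E2).

\emph{Case 3: $\fl C=\fl A+\fl B$.}
Then $c\le a+b$, and the three events become
\[
 \text{(E1) } a<\sigma\le c,\qquad
 \text{(E2) } b<\sigma\le c,\qquad
 \text{(E3) } a<\sigma,\ b<1-\sigma,\ c>0.
\]
There is no charge if $c<\theta$, or if $a,b\ge\theta$. By symmetry, assume $a<\theta\le c$.

Suppose that $b<\theta$. Then (E3) occurs twice and saves at least $\mu(A)+\mu(B)$ in total, by~\eqref{eq:saving}. If $c<1-\theta$, each of (E1) and (E2) occurs once. If $c\ge1-\theta$, each occurs twice, but $a+b\ge1-\theta$ forces $a,b\in I_2$, where the charges are halved. Either way, the total charge is at most $\mu(A)+\mu(B)$.

Suppose that $b\ge\theta$. Then (E1) has no charge. Event (E2) occurs at most once, and only if $b<1-\theta\le c$. In that case (E3) occurs for $\sigma=\theta$, and it saves at least $\mu(A)$ by~\eqref{eq:saving}.
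\end{proof}

\section{Combining the roundings}\label{sec:combine}

Each bound below depends on at most one real parameter. It is a step function of that parameter, with $O(n^2)$ rational breakpoints determined by $x$. We can therefore find in polynomial time a parameter at which the bound is at most its average. Randomness is used only in the analysis.

\subsection{Proof of the main theorem}

For $\alpha<\beta$, let $\rho_{\alpha,\beta}(t)$ be zero for $t\le\alpha$, one for $t\ge\beta$, and linear in between. It is the average of $\ind[t\ge s]$ over a uniform $s\in[\alpha,\beta]$.

\mainresult*
\begin{proof}
Let $x$ be a feasible LP solution. All negative pairs have length one, so $L(x)=\sum_{e\in E^+}x_e$. For each candidate $R_i$ in Figure~\ref{fig:outline}, we give a function $f_i$ such that
\begin{equation}\label{eq:profile}
 \cost(R_i)\le\sum_{e\in E^+}f_i(x_e).
\end{equation}

Apply Lemma~\ref{lem:pivot}(i) to $x$. The pairs of rounded length zero form a feasible preorder of cost at most $\sum_{e\in E^+}\phi^+_\theta(x_e)$, where
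\[
 \phi^+_\theta(t)=\tfrac12\ind[t\ge1-2\theta]+\tfrac12\ind[t\ge\theta].
\]
Averaging over $\theta\in[1/3,1/2)$ and over $\theta\in[1/3,3/8]$ gives, respectively,
\[
 f_1=\tfrac12\rho_{0,1/3}+\tfrac12\rho_{1/3,1/2},\qquad
 f_2=\tfrac12\rho_{1/4,1/3}+\tfrac12\rho_{1/3,3/8}.
\]

For $R_3$, apply Lemma~\ref{lem:repulsion} with
\[
 f_3=2\rho_{3/8,5/8}.
\]
This function is nondecreasing and satisfies $f_3(t)+f_3(1-t)=2$, so it meets the hypothesis.

For $R_4$, apply Lemma~\ref{lem:pivot}(ii) to $2x$. The resulting $d$ is zero on $M$ and two on $H$. Negative pairs contribute equally to $\Phi(d)$ and $\Phi(2x)$. Hence Corollary~\ref{cor:half} gives a feasible preorder with
\[
 \cost(R_4)\le\sum_{e\in E^+}\psi_\theta(d_e)\le\sum_{e\in E^+}\psi_\theta(2x_e).
\]
On $[0,1)$, the function $t\mapsto\psi_\theta(2t)$ starts at zero and jumps by $\frac38,\frac38,\frac18,\frac38,\frac14$ at the points $\frac12-\theta$, $\frac\theta2$, $1-\theta$, $\frac{1+\theta}2$, $1-\frac\theta2$. It drops at $t=1$. Averaging over $\theta\in[1/3,1/2)$ gives~\eqref{eq:profile} with
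\[
 f_4=\tfrac38\rho_{0,1/6}+\tfrac38\rho_{1/6,1/4}
   +\tfrac18\rho_{1/2,2/3}+\tfrac38\rho_{2/3,3/4}+\tfrac14\rho_{3/4,5/6}.
\]

Put $F=f_1+f_2+f_3+3f_4$. This function is continuous, linear between consecutive points of Table~\ref{tab:profiles}, and constant on $[5/6,1]$. The table therefore shows that $F(t)\le21t/2$ on $[0,1]$. Consequently,
\[
 \min_i\cost(R_i)\le\frac16\sum_{e\in E^+}F(x_e)\le\frac74L(x).\qedhere
\]
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{The four bounds at all their breakpoints.}
\label{tab:profiles}
$\begin{array}{c|cccccccccc}
t&0&\frac16&\frac14&\frac13&\frac38&\frac12&\frac58&\frac23&\frac34&\frac56\\
\hline
f_1&0&\frac14&\frac38&\frac12&\frac58&1&1&1&1&1\\
f_2&0&0&0&\frac12&1&1&1&1&1&1\\
f_3&0&0&0&0&0&1&2&2&2&2\\
f_4&0&\frac38&\frac34&\frac34&\frac34&\frac34&\frac{27}{32}&\frac78&\frac54&\frac32\\
\hline
F&0&\frac{11}8&\frac{21}8&\frac{13}4&\frac{62}{16}&\frac{21}4&\frac{209}{32}&\frac{53}8&\frac{62}8&\frac{34}4\\
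21t/2&0&\frac{14}8&\frac{21}8&\frac{14}4&\frac{63}{16}&\frac{21}4&\frac{210}{32}&\frac{56}8&\frac{63}8&\frac{35}4
\end{array}$
\end{table}

\subsection{Allowing insertions}

A negative pair of length close to one has little LP cost, so it can rarely be inserted. We therefore rescale before rounding. For $0<r\le1$, the lengths $x^{(r)}=\min\{1,x/r\}$ are again LP-feasible.

\editingresult*
\begin{proof}
Let $x$ be a feasible LP solution, write $X_e=11x_e$, and let $z$ be uniform in $[0,1]$. We construct two candidates.

For the first, put $r=(9+2z)/11$ and apply Lemma~\ref{lem:repulsion} to $x^{(r)}$ with
\[
 f(t)=\frac12\sum_{j=3}^6\ind[\,11rt\ge j+z\,].
\]
If $a+b\ge1$, then $11ra+11rb\ge9+2z$. For each $j\in\{3,4,5,6\}$, it follows that $11ra\ge j+z$ or $11rb\ge(9-j)+z$. Hence $f(a)+f(b)\ge2$, as required. This candidate charges at most $\frac12\sum_{j=3}^6\ind[X_e\ge j+z]$ to a positive pair, and $\ind[X_e<9+2z]$ to a negative pair.

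For the second, put $r=(3+6z)/11$ and apply Lemma~\ref{lem:pivot}(i) to $x^{(r)}$ with $\theta=1/3$. This candidate charges $\ind[X_e\ge1+2z]$ to a positive pair, and at most $2\cdot\ind[X_e<3+6z]$ to a negative pair.

Give the candidates weights $2/5$ and $3/5$, and average over $z$. A positive pair with $X_e=X$ is charged at most
\[
 \tfrac45\rho_{3,7}(X)+\tfrac35\rho_{1,3}(X)\le\tfrac15X.
\]
Indeed, the left side is zero on $[0,1]$, linear on $[1,3]$, equal to $X/5$ on $[3,7]$, and constant afterward. A negative pair is charged at most
\[
 \tfrac25\bigl(1-\rho_{9,11}(X)\bigr)+\tfrac65\bigl(1-\rho_{3,9}(X)\bigr)
 =\tfrac15\min\{8,\,11-X\}\le\tfrac15(11-X).
\]
These bounds are $\frac{11}5x_e$ and $\frac{11}5(1-x_e)$. The cheaper candidate thus costs at most $\frac{11}5L(x)$.
\end{proof}

\section{Hardness of approximation}\label{sec:hardness}

We construct digraphs in which a hidden order keeps almost half of all pairs in the yes case. In the no case, no transitive subgraph is much larger than a balanced directed cut can be.

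Let $(W,\calE)$ be a hypergraph. Hyperedges are nonempty, and repeated hyperedges count as distinct. For $T\subseteq W$, let $\calE(T)$ consist of the hyperedges contained in $T$. We use the following result on Max UnCut Hypergraph Bisection.

\begin{theorem}[Manurangsi~\cite{manurangsi-18}]\label{thm:bisection}
Assuming the SSEH, for every $\delta>0$ it is NP-hard to distinguish the following two cases.
\begin{description}
\item[Yes:] $W$ has a bisection $(T_0,T_1)$ with $|\calE(T_0)|,|\calE(T_1)|\ge(1/2-\delta)|\calE|$.
\item[No:] $|\calE(T)|\le\delta|\calE|$ for every $T\subseteq W$ with $|T|\le|W|/2$.
\end{description}
\end{theorem}

Manurangsi derived hardness of biclique problems from the disjointness graph of the hyperedges. We take a power of that graph. Say that $u,v\in\calE^k$ \emph{meet} if $u_i\cap v_i\ne\varnothing$ for every coordinate $i$.

\begin{lemma}\label{lem:meet}
In the no case, if $A,B\subseteq\calE^k$ both have density greater than $k\delta$, then some $u\in A$ meets some $v\in B$.
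\end{lemma}
\begin{proof}
For $k=1$, the union of the hyperedges in $A$ contains more than half of $W$, and the same holds for $B$. The two unions intersect.

For $k>1$, call $e\in\calE$ heavy for $A$ if $\{u'\in\calE^{k-1}:(e,u')\in A\}$ has density greater than $(k-1)\delta$. More than a $\delta$ fraction of the hyperedges are heavy for $A$, since otherwise $A$ has density at most $k\delta$. The same holds for $B$. By the base case, some $e$ heavy for $A$ intersects some $e'$ heavy for $B$. Apply induction to their two fibers.
\end{proof}

\hardnessresult*
\begin{proof}
Put $\eta=\varepsilon/5$, choose $k$ with $2^{-k}\le\eta$, and put $\delta=\eta/(4k)$. Given a hypergraph from Theorem~\ref{thm:bisection}, let $G$ have vertex set $V=\calE^k$, with an arc $uv$ whenever $u$ and $v$ do not meet. This digraph is symmetric and has polynomial size. Let it have $n$ vertices and $m$ arcs. By repeating all hyperedges equally often, we may assume $n\ge4/\eta$.

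\emph{The yes case.}
For $s\in\{0,1\}^k$, let $V_s=\prod_i\calE(T_{s_i})$. These sets are disjoint, and all pairs between different sets are arcs. Order the sets linearly, and keep exactly the arcs from an earlier set to a later one. This subgraph is transitive, and its number of arcs is at least
\[
 \binom{2^k}2\left(\frac12-\delta\right)^{2k}n^2
 =\frac12(1-2^{-k})(1-2\delta)^{2k}n^2
 \ge\left(\frac12-\eta\right)n^2.
\]

\emph{The no case.}
Consider any transitive subgraph, and put $\ell=\fl{k\delta n}+1$. Suppose that a vertex has at least $2\ell$ in-neighbors and at least $2\ell$ out-neighbors in it. Choose disjoint sets $A$ of $\ell$ in-neighbors and $B$ of $\ell$ out-neighbors. By transitivity, all pairs in $A\times B$ are arcs, contrary to Lemma~\ref{lem:meet}.

Let $S$ be the set of vertices of in-degree less than $2\ell$. Every other vertex has out-degree less than $2\ell$. Hence at most $2\ell n$ arcs have their head in $S$ or their tail outside $S$. All remaining arcs go from $S$ to $V\setminus S$. The subgraph therefore has at most
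\[
 \frac{n^2}4+2\ell n\le\left(\frac14+2k\delta+\frac2n\right)n^2\le\left(\frac14+\eta\right)n^2
\]
arcs.

\emph{The gap.}
Put $K=m-(1/2-\eta)n^2$, so $K\le(1/2+\eta)n^2$. We have $\OPT\le K$ in the yes case, and $\OPT\ge K+(1/4-2\eta)n^2$ in the no case. Since
\[
 \left(\frac32-\varepsilon\right)K
 \le K+\left(\frac12-\varepsilon\right)\left(\frac12+\eta\right)n^2
 <K+\left(\frac14-2\eta\right)n^2,
\]
a $(3/2-\varepsilon)$-approximation distinguishes the two cases.
\end{proof}

\section{Concluding remarks}\label{sec:dis}

We have placed the threshold of transitivity deletion between $3/2$ and $7/4$, but have not determined it. Corollary~\ref{cor:half} matches the lower bound, so the remaining loss lies in the treatment of lengths other than $0$, $1/2$, and $1$. We also do not know whether constrained transitivity editing has a ratio below two.

\paragraph{Directed multicut.}
Transitivity deletion is the unit-capacity directed multicut problem whose demands are all the non-arcs. Indeed, after removing a multicut, the transitive closure of what remains is still a subgraph of the input. Any fractional multicut yields an LP solution of no greater cost, by truncating its shortest-path distances at one. Thus the worst-case flow--cut gap of these instances is at most $7/4$, and the examples after Corollary~\ref{cor:half} show that it is at least $3/2$. For general demands the gap is polynomial in $n$~\cite{chuzhoy-09}.

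\paragraph{Partial orders.}
To require an antisymmetric output, add $x_{uv}+x_{vu}\ge1$ for $u\ne v$ to the LP, and round $\min\{1,2x\}$. Our roundings then keep only pairs with $x_{uv}<1/2$, so the output is a partial order. Theorem~\ref{thm:main} gives ratio $7/2$ for deletion. Lemma~\ref{lem:repulsion} with $f(t)=2t$ gives ratio $4$ for editing. Both guarantees allow hard constraints.

\end{document}
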